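# Exact Classification Risk of Over-parameterized Metric Learning for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing analysis of over-parameterized LogDet metric learning gives upper bounds, keeps the dimension fixed, and assumes separable classes. We compute classification risks exactly when the dimension $d$ grows in proportion to the sample size $n$. The data are two overlapping, equally likely Gaussian classes with a common covariance. The metric must keep squared distances at most $u$ within classes and at least $l$ across classes, on superlinearly many random pairs of each kind. Firstly, we reduce these constraints to a one-dimensional condition. Secondly, we bound the largest feasible ratio $n/d$, and the least risk of a hard-margin SVM after any metric that fits all pairs. Both bounds are exact when $l\ge 2u$ or $n\le 2d$. Thirdly, for identity covariance, reference metric $I/d$ and $n/d\to\alpha\le 1-u/2$, we determine the limiting risk of LogDet learning followed by a soft-margin SVM with fixed, sufficiently small regularization. The limit does not depend on the number of constraints. As $l/u\to\infty$ it takes a closed form, which returns to chance level as $\alpha\to1$.

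## 1 Introduction

Metric learning is usually a preparatory step, and its value is judged by the classifier built on it. A standard method is information-theoretic metric learning (ITML), which finds the Mahalanobis matrix closest to a reference in LogDet divergence, subject to distance constraints on labeled pairs (Davis et al., 2007). Each pair contributes a dual parameter, so there can be far more parameters than observations. Zhou (2021) used this example to ask why over-parameterized representation learning does not overfit.

Anonymous (2027) recently proved that ITML followed by an SVM is consistent with $\Theta(n^2)$ constraints. That result assumes a fixed dimension and a population that satisfies the constraints. As its authors note, the same rate then holds without any metric learning. Their bound therefore leaves open what the learned metric does to the classifier. The question is most pressing when the classes overlap and the dimension is large enough for the metric to fit noise.

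In this paper, we answer it for two Gaussian classes with $n/d\to\alpha$. The usual tools for exact asymptotics treat a vector of parameters and one loss term per observation. ITML has order $d^2$ unknowns and up to order $n^2$ dependent constraints, each quadratic in the data. We show that, in the range stated below, its solution splits into two parts. One is a single direction, which determines the classifier. The other acts on the training set as if it gave each observation a private orthogonal coordinate. We compute the cost of both parts and optimize them jointly.

Our contributions are the following. All of them concern hard constraints on superlinearly many pairs.

- We reduce the pair constraints for two classes to a condition on one projection (Proposition 3.2). This step is deterministic.
- We bound the feasible range of $n/d$, and the hard-margin SVM risk over all metrics that fit every pair. The bounds are exact if $l\ge2u$ or $\alpha\le2$ (Theorem 3.3).
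- Our main result gives the limiting risk of ITML followed by an SVM with fixed regularization $\lambda_c\le(l-u)/4$. It assumes identity covariance, reference metric $I/d$ and $\alpha\le1-u/2$ (Theorem 4.1). The limit is the same for every superlinear number of pairs. Overfitting does occur, and it is governed by $n/d$ and the thresholds (Corollary 4.2).

Section 2 fixes notation. Section 3 treats arbitrary metrics, and Section 4 treats ITML. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries and Notations

Let $Y$ be uniform on $\{-1,+1\}$ and let $X=Y\mu+\zeta$, where $\zeta\sim N(0,I_d)$ is independent of $Y$. We observe $n$ independent copies $(X_i,Y_i)$. Throughout, $n/d\to\alpha\in(0,\infty)$ and $s=\|\mu\|\ge0$ is fixed. We choose coordinates with $\mu=se_1$ and write $X=(U,\xi)\in\mathbb R\times\mathbb R^{d-1}$. The letter $G$ denotes a standard normal variable independent of $(U,Y)$, and $\Phi$ is its distribution function. Matrix norms are operator norms. "W.h.p." means with probability tending to one.

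Fix $0<u<l$ and put $\rho=l/u$. For $A\succ0$, let $q_A(i,j)=(X_i-X_j)^\top A(X_i-X_j)$. The pair constraints are
$$q_A(i,j)\le u\quad\text{if }Y_i=Y_j,\qquad q_A(i,j)\ge l\quad\text{if }Y_i\ne Y_j.\tag{1}$$
Given the sample, we select $m_+$ same-class pairs and $m_-$ different-class pairs uniformly without replacement. We always assume
$$\min(m_+,m_-)/n\to\infty.\tag{2}$$
A matrix is *feasible* if it satisfies the selected constraints, and *fully feasible* if it satisfies all of them.

An affine classifier on the representation $A^{1/2}x$ is affine in $x$. Suppose its input weight is $w$ and its intercept is $b\|w\|$, and let $\kappa=w_1/\|w\|$ be its *cosine*. Its risk is
$$R_{01}=\tfrac12\big[\Phi(-s\kappa-b)+\Phi(-s\kappa+b)\big].\tag{3}$$
This is nonincreasing in $\kappa$, and for $\kappa\ge0$ it is smallest at $b=0$.

## 3 Classification under Pair Constraints

This section asks what the constraints alone imply, whatever algorithm chooses the metric. Its proofs are in Appendix B.

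### 3.1 Reduction to one dimension

**Definition 3.1 (Offsets and walls).** A *configuration* assigns to each observation a Euclidean vector $z_i$ and an *offset* $p_i\ge0$. Its constraints are (1), with $q_A(i,j)$ replaced by
$$\delta_{ij}=\|z_i-z_j\|^2+p_i+p_j.$$
A sequence of configurations is *nearly feasible* if, for some $\varepsilon_n\to0$, all but $\varepsilon_nn^2$ pairs meet their constraints within $\varepsilon_n$.

*Walls* for the thresholds $(u,l)$ are numbers $a_+>a_-$ and $\pi_+,\pi_-\in[0,u/2]$ such that
$$(a_+-a_-)^2+\pi_++\pi_-\ge l.$$
A scalar $v$ with offset $p$ and label $c$ is *behind the walls* if its depth $\sigma=c(v-a_c)$ satisfies $\sigma\ge0$ and $p+\sigma^2\le u-\pi_c$.

The value $\delta_{ij}$ is the squared distance obtained by giving each observation its own orthogonal coordinate of length $\sqrt{p_i}$. Define
$$\beta=1+\max\Big\{\frac2{\sqrt\rho},\ \sqrt{\frac2{\rho-1}}\Big\}.\tag{4}$$
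The first term in the maximum is the larger one when $\rho>2$.

**Proposition 3.2.**

(i) *Suppose each class has $n/2+o(n)$ members and $(z_i,p_i)$ is nearly feasible. There are a unit vector $e$ and walls for thresholds $(u+o(1),l-o(1))$ such that all but $o(n)$ of the points $(\langle e,z_i\rangle,p_i)$ are behind the walls. If $p=0$ and all constraints hold exactly, this is true without errors or exceptions, with the hard-margin SVM score equal to a positive multiple of $\langle e,z\rangle-(a_++a_-)/2$.*

(ii) *For points behind walls, raise each offset to $p'=\max\{p,\pi_c-\sigma^2\}$. Then every different-class constraint holds, and every same-class constraint that held before still holds.*

(iii) *Walls satisfy $\sqrt{u-\pi_+}+\sqrt{u-\pi_-}\le(\beta-1)(a_+-a_-)$.*

Thus a fully feasible metric of any rank has a projection that puts the classes in two intervals, whose total length is at most $\beta-1$ times the gap between them. Part (ii) shows that offsets can restore the distances lost by projecting.

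### 3.2 Risk of every feasible metric

Define
$$\varphi(x)=\min_{a\ge0}\mathbb E\operatorname{dist}\big(x+G,[a,\beta a]\big)^2,\qquad \alpha^*=\max_{0\le\kappa\le1}\frac{1-\kappa^2}{\varphi(s\kappa)}.$$
For $\alpha<\alpha^*$, let $\bar\kappa\in(0,1)$ be the largest solution of $\kappa^2+\alpha\varphi(s\kappa)=1$.

**Theorem 3.3 (Feasibility and optimal risk).**

(i) *If $\alpha>\alpha^*$, then w.h.p. no matrix is feasible.*

(ii) *If $\alpha<\alpha^*$, then w.h.p. the hard-margin SVM has risk at least $\Phi(-s\bar\kappa)-o(1)$ after every fully feasible matrix.*

(iii) *If $\alpha<\alpha^*$, and either $\rho\ge2$ or $\alpha\le2$, then w.h.p. there is a fully feasible matrix after which the hard-margin SVM has risk $\Phi(-s\bar\kappa)+o(1)$.*

The matrix in (iii) is constructed using $\mu$. Hence $\Phi(-s\bar\kappa)-\Phi(-s)$ is the exact excess risk caused by fitting the constraints, even for a learner who knows the distribution. A linear change of variables extends the theorem to any common covariance $\Sigma\succ0$, with $s^2=\mu^\top\Sigma^{-1}\mu$.

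### 3.3 Examples

**Example 3.4 (Random labels).** For $s=0$ we have $\alpha^*=1/\varphi(0)\in(1,2)$, so the threshold is exact for every $\rho>1$. At $\rho=4$ it is about $1.07$.

**Example 3.5 (Unavoidable overfitting).** Let $\alpha=1$ and $s>0$. Fully feasible matrices exist, since $\alpha^*>1$. As $\rho\to\infty$, we have $\beta\to1$ and $\varphi\to1$ uniformly on $[0,s]$, so $\bar\kappa\to0$. Every fully feasible metric then drives the hard-margin SVM to chance level. No choice of regularizer for the metric can prevent this.

## 4 Over-parameterized LogDet Metric Learning

We now determine which feasible metric ITML selects. The proofs for this section are in Appendix C.

### 4.1 Learning setting

Take the reference matrix $A_0=I/d$, under which squared distances between training points tend to $2$. Put $h(x)=x-1-\log x$, with $h(0)=\infty$. ITML returns the feasible matrix $\widehat A$ that minimizes
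$$\mathcal D(A)=\tfrac1d D_{\rm ld}(A,A_0)=\tfrac1d\sum_{j=1}^d h\big(d\,\lambda_j(A)\big),$$
where $\lambda_j(A)$ are the eigenvalues of $A$. The affine SVM then minimizes
$$\frac1n\sum_i\big[1-Y_i(\langle\omega,\widehat A^{1/2}X_i\rangle+b)\big]_++\frac{\lambda_c}2\|\omega\|^2.\tag{5}$$
This is the two-stage procedure studied by Anonymous (2027).

The limit is described by a problem with no reference to $n$ or $d$. Consider numbers $t\in\mathbb R$, $r\ge0$, $\tau>0$, and real random variables $V$ and $P\ge0$ defined jointly with $(G,U,Y)$. Call $(t,r,\tau,V,P)$ *admissible* if
$$\alpha\,\mathbb E(V-tU-rG)^2\le r^2\tag{6}$$
and, almost surely for an independent copy $(V',P',Y')$,
$$\begin{aligned}Y=Y'&\ \Longrightarrow\ (V-V')^2+P+P'\le u,\\ Y>Y'&\ \Longrightarrow\ (V-V')^2+P+P'\ge l\ \text{ and }\ V\ge V'.\end{aligned}\tag{7}$$
Let $J^*$ be the infimum over admissible tuples of
$$J=t^2+r^2+h(\tau)+\alpha\,\mathbb E\,h(P/\tau).\tag{8}$$
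Here $t$ and $r$ are the signal and noise components of the learned direction. The variables $V$ and $P$ are the projection and the offset of a random training point.

### 4.2 Pair constraints and exact classification risk

**Theorem 4.1 (Exact risk of ITML).** *Assume $0<\alpha\le1-u/2$. The infimum $J^*$ is attained, and $\kappa^*=t/\sqrt{t^2+r^2}$ is the same for all minimizers. For any pair budgets satisfying (2), the following hold in probability.*

(i) *$\mathcal D(\widehat A)\to J^*$.*

(ii) *There are vectors $\widehat w$, with norms bounded away from zero and infinity, such that*
$$\|\widehat A-\widehat w\widehat w^\top\|\to0,\qquad \widehat w_1/\|\widehat w\|\to\kappa^*.$$

(iii) *For every fixed $\lambda_c\in(0,(l-u)/4]$, the SVM (5) satisfies*
$$R_{01}\to\Phi(-s\kappa^*).$$
*The nearest-centroid classifier in the learned metric has the same limit.*

The pair budgets do not appear in (6)–(8). The number of dual parameters can therefore grow from barely superlinear to $\binom n2$ without changing the limiting risk. Part (ii) gives the reason: a linear classifier of bounded norm sees only the direction $\widehat w$, and superlinearly many pairs already determine its cosine.

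### 4.3 When over-parameterization overfits

**Corollary 4.2 (Closed form).** *Fix $\alpha\in(0,1)$ and $s$. If $l/u\to\infty$ with $u\le2(1-\alpha)$, then the limiting risk in Theorem 4.1 tends to*
$$\Phi\left(-s^2\sqrt{\frac{\alpha(1-\alpha)}{1+\alpha s^2}}\right).\tag{9}$$

For $s>0$, this risk first decreases as observations are added, and then returns to $1/2$ as $\alpha\to1$. Without metric learning, the nearest-centroid classifier has weight proportional to $\mu$ plus isotropic noise of squared norm $1/\alpha+o(1)$. Its limiting risk is (9) with the factor $1-\alpha$ removed. That factor measures the harm done by strong constraints in this model.

**Remark 4.3 (The metric need not generalize).** Suppose $u<2(1-\alpha)$. By the dual relation for ITML, $\widehat A^{-1}-A_0^{-1}$ is a linear combination of the matrices $(X_i-X_j)(X_i-X_j)^\top$ (Anonymous, 2027, equation 14). Hence $\widehat A$ acts as $I/d$ on the orthogonal complement of the data. A fresh pair has squared distance at least $2(1-\alpha)-o(1)$, so almost every fresh same-class pair violates its constraint. Yet (9) is arbitrarily small for large $s$. This complements Proposition 3.3 of Anonymous (2027), in which a constructed metric generalizes while its classifier fails.

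## 5 Related Work

**Generalization in metric learning.** Bellet & Habrard (2015), Verma & Branson (2015) and Cao et al. (2016) bound the generalization gap of metric losses. Guo & Ying (2014) and Anonymous (2027) bound the risk of subsequent linear classifiers. These results cover broad classes of distributions, whereas ours give exact values in one model. Alon et al. (2024) and Arvanitakis et al. (2026) combine random projections with sign-pattern counts for contrastive learning with a margin, and Lemma A.1 uses the same idea. Classifiers that also limit the spread along their normal direction were proposed by Shivaswamy & Jebara (2010) and related to metric learning by Do et al. (2012). Proposition 3.2 uses the reduced convex hulls of Bennett & Bredensteiner (2000).

**Exact high-dimensional asymptotics.** Thresholds for linear separability are due to Cover (1965), Gardner (1988) and Candès & Sur (2020). Exact risks of linear classifiers on Gaussian mixtures were obtained by Deng et al. (2019) and Mignacco et al. (2020). The curve (9) is the one for minimum-norm least squares, whose peak is classical (Raudys & Duin, 1998; Kini & Thrampoulidis, 2020). Theorem 3.3(ii) parallels the lower bound of Muthukumar et al. (2020) for all interpolating regressors. Lemma A.3 is a version of the Wasserstein bound of Montanari & Zhou (2022), and the log-determinant formula in Lemma A.4 is standard (Tulino & Verdú, 2004).

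The sharp threshold for fitting an ellipsoid to Gaussian points was recently established (Misiakiewicz & Wen, 2026; de la Cerda et al., 2026; Koehler & Sohn, 2026). That semidefinite problem has one independent constraint per point, while ours has one for every selected pair. To our knowledge, the exact risk of ITML has not been computed before in a proportional limit.

## 6 Conclusion

For two Gaussian classes, we determined the limiting risk of ITML followed by an SVM when the covariance is the identity and $\alpha\le1-u/2$. We also determined the feasibility threshold, and the best hard-margin risk over all fully feasible metrics, when $l\ge2u$ or $\alpha\le2$. Two cases remain open. For ITML with $u>2(1-\alpha)$, raising offsets can increase the LogDet cost, so our reduction may lose. For $l<2u$ and $\alpha>2$, we have not shown that the bounds of Theorem 3.3 are attained.

## A Notation and Probabilistic Tools

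Let $Z$ and $\Xi$ be the matrices with rows $\zeta_i$ and $\xi_i$. We use the following standard facts, which hold w.h.p.

- Each class has $n/2+o(n)$ members.
- The matrices $Z$, $\Xi$ and the data matrix have norm $O(\sqrt d)$.
- $\max_{i,j}|\zeta_i^\top\zeta_j/d-\mathbf 1\{i=j\}|=o(1)$.
- If $\alpha<1$, the $n$-th singular value of $\Xi$ is at least a constant times $\sqrt d$.

Convergence in probability can be checked along subsequences. We may therefore assume that any countable family of w.h.p. statements holds almost surely for all large $n$. We then argue for a fixed realization, passing to further subsequences as needed.

### A.1 Selected pairs

**Lemma A.1.** *For every $\varepsilon\in(0,1)$, w.h.p. every feasible matrix violates at most $\varepsilon n^2$ of the constraints (1) by more than $\varepsilon$.*

*Proof.* Choose $\eta>0$ with $(1-\eta)(u+\varepsilon)>(1+\eta)u$ and $(1+\eta)(l-\varepsilon)<(1-\eta)l$. Choose $k$ with $\Pr(|\chi_k^2/k-1|>\eta)\le\varepsilon/4$. Say that $L\in\mathbb R^{k\times d}$ *rejects* a same-class pair if $\|L(X_i-X_j)\|^2>(1+\eta)u$, and a different-class pair if this quantity is below $(1-\eta)l$.

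Each rejection is a quadratic inequality in $kd$ variables. Since $N\ge kd$ quadratics have at most $(CN/kd)^{kd}$ sign patterns (Warren, 1968), the rejected sets form a class of VC dimension $O(kd)$. Condition on the sample. For each kind of pair, compare the rejected fraction among all pairs with that among the selected pairs. The VC inequality bounds the expected supremum over $L$ of their difference by $O(\sqrt{kd/m_\pm})=o(1)$. It applies because sampling without replacement does not increase the expectation of a convex function of a vector sum (Hoeffding, 1963; Gross & Nesme, 2010).

Given a feasible $A$, draw the rows of $L$ independently from $N(0,A/k)$. A selected pair is rejected with probability at most $\varepsilon/4$. A pair violated by more than $\varepsilon$ is rejected with probability at least $1-\varepsilon/4$. Averaging over $L$ shows that the latter pairs form a fraction at most $(\varepsilon/4+o(1))/(1-\varepsilon/4)<\varepsilon$. ∎

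### A.2 Projections of Gaussian data

We use Gordon's inequality (Gordon, 1985; see Thrampoulidis et al., 2014). Let $x_i$ and $y_j$ be unit vectors depending continuously on indices in compact sets, and let $\psi$ be continuous. For a standard Gaussian matrix $M$, independent standard Gaussian vectors $g,g'$, and any real $c$,
$$\Pr\Big(\min_i\max_j[x_i^\top My_j+\psi(i,j)]<c\Big)\le2\Pr\Big(\min_i\max_j[g^\top x_i+g'^\top y_j+\psi(i,j)]\le c\Big).$$
From now on $g\in\mathbb R^n$ and $g'\in\mathbb R^{d-1}$. Since $\Xi$ is independent of $(U_i,Y_i)_{i\le n}$, the set in the next lemma may depend on those variables.

**Lemma A.2.** *Let $\mathcal C\subset\mathbb R^n$ be compact.*

(a) *$\Pr(\Xi w\in\mathcal C\text{ for some unit }w)\le2\Pr(\operatorname{dist}(g,\mathcal C)\le\|g'\|+1)$.*

(b) *If $\mathcal C$ is convex, then $\Pr(\Xi w\notin\mathcal C\text{ for all }\|w\|\le1)\le2\Pr(\operatorname{dist}(g,\mathcal C)\ge\|g'\|)$.*

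*Proof.* Both claims are trivial for empty $\mathcal C$. Let $w,y$ range over unit vectors and $z$ over $\mathcal C$.

For (a), apply the inequality with $c=1$ to $\min_{(w,z)}\max_y y^\top(\Xi w-z)$. The comparison problem has value $\operatorname{dist}(g,\mathcal C)-\|g'\|$.

In the event of (b), strict separation gives $\min_y\max_w[y^\top\Xi w-\min_zy^\top z]<0$. The comparison problem has value at least $\|g'\|-\operatorname{dist}(g,\mathcal C)$. Take $c=0$. ∎

Let $\mathcal P$ be the set of laws of triples $(T,U,Y)$ that can be coupled with $G$ so that $\alpha\mathbb E(T-G)^2\le1$. It is weakly closed, by tightness and Fatou's lemma.

**Lemma A.3.** *Uniformly over unit $w$, the Prokhorov distance from the empirical law of $((\Xi w)_i,U_i,Y_i)$ to $\mathcal P$ tends to zero in probability.*

*Proof.* Fix $\varepsilon>0$ and a constant $C$ with $\|\Xi\|\le C\sqrt n$ w.h.p. Let $\mathcal C_n$ consist of the vectors $z$ with $\|z\|\le C\sqrt n$ for which the empirical law of $(z_i,U_i,Y_i)$ is at distance at least $\varepsilon$ from $\mathcal P$.

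Almost surely, $\liminf\operatorname{dist}(g,\mathcal C_n)/\sqrt d>1$. Otherwise some $z\in\mathcal C_n$ would satisfy $\|z-g\|^2\le(1+o(1))d$ along a subsequence. The empirical laws of $(z_i,U_i,Y_i,g_i)$ are tight, and by Fatou's lemma any limit is a coupling of the kind defining $\mathcal P$. This contradicts $z\in\mathcal C_n$. Now apply Lemma A.2(a). ∎

Consequently, every bounded sequence $w=(w_1,w_\perp)$, however it depends on the data, has a subsequence with the following properties. We have $w_1\to t$ and $\|w_\perp\|\to r$, and the empirical law of $(\langle w,X_i\rangle,U_i,Y_i)$ converges to the law of a triple $(V,U,Y)$ satisfying (6). A further coordinate with tight empirical laws can be included, by gluing the two couplings along $(V,U,Y)$.

### A.3 The cost of offsets

For $p\in(0,\infty)^n$, define
$$F_n(p)=\min_{\tau>0}\Big[h(\tau)+\frac1d\sum_ih\big(\min\{1,p_i/\tau\}\big)\Big].$$
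This is nonincreasing in each $p_i$. Its minimizer $\tau(p)$ is the unique solution of
$$\tau+\frac1d\sum_i[1-p_i/\tau]_+=1.\tag{10}$$
In particular, $1-n/d\le\tau(p)\le1$. The next lemma is uniform in $p$, so it applies to offsets chosen after seeing the data.

**Lemma A.4.** *Fix $\varepsilon,\eta\in(0,1)$. W.h.p., the following hold for all $p\in[\varepsilon,\infty)^n$.*

(a) *If $B\succ0$ and $\zeta_i^\top B\zeta_i\le p_i$ for all $i$, then $\mathcal D(B)\ge F_n(p)-\eta$.*

(b) *Some $B\succ0$ satisfies $\|B\|\le3/d$, $\mathcal D(B)\le F_n(p)+\eta$, and*
$$\big|X_i^\top BX_j-\min\{p_i,\tau(p)\}\mathbf 1\{i=j\}\big|\le\eta\quad\text{for all }i,j.$$

*Proof.* It suffices to obtain errors $O(\eta)$, with constants depending on $\varepsilon$. For $\lambda\in[0,1/\varepsilon]^n$, let $\tau_\lambda$ solve $\tau+d^{-1}\sum_i\lambda_i\tau/(1+\lambda_i\tau)=1$. Put
$$H=\Big(I+\frac1d\sum_i\lambda_i\zeta_i\zeta_i^\top\Big)^{-1},\qquad \Gamma=\frac{ZHZ^\top}d-\operatorname{diag}\Big(\frac{\tau_\lambda}{1+\lambda_i\tau_\lambda}\Big),$$
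$$\ell(\lambda)=h(\tau_\lambda)+\frac1d\sum_i\log(1+\lambda_i\tau_\lambda).$$

**Fixed weights.** Let $H_i$ be $H$ with the $i$-th term omitted, and let $q_i=\zeta_i^\top H_i\zeta_i/d$. The Sherman–Morrison formula gives $H\zeta_i=H_i\zeta_i/(1+\lambda_iq_i)$. Since $H_i$ is independent of $\zeta_i$ and $|\operatorname{tr}H-\operatorname{tr}H_i|\le1$, we have $\mathbb E|q_i-\operatorname{tr}H/d|=O(d^{-1/2})$.

Substitute this in the identity $\operatorname{tr}H+\sum_i\lambda_iq_i/(1+\lambda_iq_i)=d$. The left side of the equation for $\tau_\lambda$ has slope at least one, so $\mathbb E|\operatorname{tr}H/d-\tau_\lambda|=O(d^{-1/2})$. Also, $\mathbb E(\zeta_i^\top H_i\zeta_j)^2\le d$ for $i\ne j$. Hence $\mathbb E|\Gamma_{ij}|=O(d^{-1/2})$ uniformly in $i,j,\lambda$.

The derivative of $-\log\det H-d\,\ell(\lambda)$ with respect to $\lambda_i$ is $\Gamma_{ii}$. Integrating from $\lambda=0$ gives $-\mathbb E\log\det H=d\,\ell(\lambda)+o(d)$.

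**All weights.** On the convex set $\Omega=\{\|Z\|\le C\sqrt d\}$, the quantities $\Gamma_{ij}$, $\ell$ and $d^{-1}\log\det H$ are $O(1)$-Lipschitz in $\lambda$ for the maximum norm. It therefore suffices to consider a grid of $(C/\eta)^n$ weight vectors.

As a function of $Z$, $\log\det H$ is $O(1)$-Lipschitz for the Frobenius norm. By Gaussian concentration, it deviates from its mean by $\eta d$ with probability at most $2e^{-c\eta^2d^2}$. A union bound gives, w.h.p. for all $\lambda$,
$$-d^{-1}\log\det H=\ell(\lambda)+O(\eta).\tag{11}$$

Next fix $k$ disjoint index sets $\{i,j\}$, allowing $i=j$, and a sign for each. Differentiation shows that the sum $\sum\pm\Gamma_{ij}$ is $C\sqrt{k/d}$-Lipschitz in $Z$ on $\Omega$. Extend it to all $Z$ with the same constant. The extension has median $o(1)$, so it exceeds $k\eta$ with probability at most $e^{-ck\eta^2d}$, where $c$ does not depend on $k$.

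For a large constant $k$, this bound survives a union over the grid and the at most $(2n^2)^k$ choices. Thus a maximal disjoint family of index sets with $|\Gamma_{ij}|>\eta$ has fewer than $k$ members. W.h.p., every $\lambda$ therefore has a set $E$ of at most $2k$ indices such that $\Gamma_{ij}=O(\eta)$ for all $i,j\notin E$.

**Part (a).** Take $\lambda_i=[1/p_i-1/\tau(p)]_+$. Then $\tau_\lambda=\tau(p)$ by (10), and
$$\frac{\tau_\lambda}{1+\lambda_i\tau_\lambda}=\min\{p_i,\tau(p)\}=:\tilde p_i,\qquad \ell(\lambda)-\frac1d\sum_i\lambda_ip_i=F_n(p).$$
Nonnegativity of the LogDet divergence between $dB$ and $H$ gives
$$\mathcal D(B)\ge-\frac1d\log\det H-\frac1d\sum_i\lambda_i\zeta_i^\top B\zeta_i,$$
with equality at $B=H/d$. With (11), this proves (a). It also gives $\mathcal D(H/d)=F_n(p)+O(\eta)$.

**Part (b).** It remains to repair the indices in $E$. Put $y_i=\zeta_i/\sqrt d$ and $Q=I-\sum_{i\in E}y_iy_i^\top$, and define $B$ by
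$$dB=QHQ+\sum_{i\in E}\tilde p_iy_iy_i^\top+I/d.$$
The $y_i$ are nearly orthonormal and $|E|$ is bounded. Hence $\|Qy_i\|=o(1)$ for $i\in E$ and $\|Qy_j-y_j\|=o(1)$ for $j\notin E$, uniformly. This gives the norm bound, and the entrywise bound with $\zeta_i$ in place of $X_i$. Adding the means changes each entry by $O(d^{-1/2})$.

Finally, the spectrum of $H$ lies in $[c,1]$, the spectrum of $dB$ lies in $[1/d,3]$, and $dB-(H+I/d)$ has bounded rank. By interlacing, $\mathcal D(B)=\mathcal D(H/d)+O(d^{-1}\log d)$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.2

**Part (i).** Call a pair *bad* if it misses its constraint by more than $\varepsilon=\varepsilon_n$. Count $(i,i)$ as bad, enlarging $\varepsilon$ if necessary. Discard the $O(\sqrt\varepsilon n)$ points that have more than $\sqrt\varepsilon n$ bad partners. Two remaining points of one class have a common good partner in that class, so $\delta_{ij}\le6(u+\varepsilon)$.

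Consider probability vectors $\nu_+,\nu_-$ on the remaining points of the two classes, with entries at most $1/(\varepsilon^{1/4}n)$. Choose them so that their means $\bar z_+,\bar z_-$ are as close as possible, and set
$$\pi_c=\sum_j\nu_{c,j}\big(p_j+\|z_j-\bar z_c\|^2\big).$$
The bad partners of a remaining point have mass at most $\varepsilon^{1/4}$. Averaging $\delta_{ij}$ over $j\sim\nu_c$ therefore gives, for every remaining $i$ in class $c$,
$$p_i+\|z_i-\bar z_c\|^2+\pi_c\le u+o(1).\tag{12}$$
Averaging (12) over $i\sim\nu_c$ gives $2\pi_c\le u+o(1)$. Averaging $\delta_{ij}$ over $\nu_+\times\nu_-$ gives
$$\|\bar z_+-\bar z_-\|^2+\pi_++\pi_-\ge l-o(1).$$

Thus $\bar z_+\ne\bar z_-$. Let $e$ be the unit vector along $\bar z_+-\bar z_-$, and put $a_c=\langle e,\bar z_c\rangle$. These numbers and $\pi_\pm$ are walls, and (12) gives the required bound on $p_i+\sigma_i^2$. Fewer than $\varepsilon^{1/4}n$ remaining points of each class have negative depth. Otherwise, moving $\nu_c$ toward the uniform distribution on those points would bring the means closer.

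In the exact case, discard nothing and allow all probability vectors. Then $\bar z_\pm$ are the nearest points of the two convex hulls, whose bisector is the hard-margin SVM.

**Part (ii).** For two points of class $c$, the new pair value is a maximum of four terms. One is the old value. Two have the form
$$\pi_c-\sigma_i^2+p_j+(\sigma_i-\sigma_j)^2\le\pi_c+p_j+\sigma_j^2\le u.$$
The last is $2\pi_c-2\sigma_i\sigma_j\le u$. For points of different classes, the new value is at least
$$\pi_++\pi_--\sigma_i^2-\sigma_j^2+(a_+-a_-+\sigma_i+\sigma_j)^2\ge l.$$

**Part (iii).** Let $\pi=(\pi_++\pi_-)/2$. The left side is at most $2\sqrt{u-\pi}$, and $a_+-a_-\ge\sqrt{l-2\pi}$. The ratio $(u-\pi)/(l-2\pi)$ is monotone on $[0,u/2]$, with endpoint values $1/\rho$ and $1/(2\rho-2)$. This gives (4). ∎

### B.2 Proof of Theorem 3.3

Let $K(x)=\mathbb E[x+G]_+^2$, which is positive, increasing and strictly convex. Then
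$$\varphi(x)=\min_{a\ge0}\big[K(a-x)+K(x-\beta a)\big],$$
so $\varphi$ is positive and convex. Also $\varphi(-x)\ge\varphi(x)$ for $x\ge0$, because $x$ is at least as close as $-x$ to the midpoint of $[a,\beta a]$.

**Parts (i) and (ii).** Take a sequence of feasible matrices. By Lemma A.1, Proposition 3.2(i) applies to $z_i=A^{1/2}X_i$ and $p=0$. For (ii), use its exact version. Put $w=A^{1/2}e$, and divide the projections, the wall positions and the lengths $\sqrt{u-\pi_c}$ by $\|w\|$.

The normalized projections have bounded mean square. The normalized wall positions are therefore bounded, and so are the lengths, by Proposition 3.2(iii). Pass to a subsequence along which they converge and Lemma A.3 applies to $w/\|w\|$, with $t=\kappa$ and $r^2=1-\kappa^2$. Write $a$ for half the limiting gap, $-b$ for its midpoint, and $L_\pm$ for the limiting lengths. Then
$$Y(V+b)\in[a,a+L_Y]\quad\text{a.s.},\qquad L_++L_-\le2(\beta-1)a.$$

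The variable $Y(tU+rG)$ has law $N(s\kappa,1)$ and is independent of $Y$. By (6) and Jensen's inequality,
$$1-\kappa^2\ge\frac\alpha2\sum_{c=\pm1}\big[K(a-s\kappa-cb)+K(s\kappa+cb-a-L_c)\big]\ge\alpha\varphi(s\kappa).\tag{13}$$
The second inequality is strict if $b\ne0$. Inequality (13) is impossible when $\alpha>\alpha^*$, which proves (i). When $\alpha<\alpha^*$, it gives $\kappa\le\bar\kappa$, and (3) proves (ii).

**Part (iii): the direction.** Choose $\kappa\in(0,\bar\kappa)$ close to $\bar\kappa$. By convexity, $\kappa^2+\alpha\varphi(s\kappa)<1$. This remains true when $\beta$ is replaced by a slightly smaller $\beta'>1$. Let $a$ be the corresponding minimizer at $x=s\kappa$.

The derivative in $a$ is negative at zero, so $a>0$ and $K'(a-x)=\beta'K'(x-\beta'a)$. Hence $x$ lies below the midpoint of $[a,\beta'a]$. So does the mean of $x+G$ clipped to that interval.

For $v\in\mathbb R^n$, put $\theta_i=(Y_iv_i-a)/((\beta'-1)a)$. Let $\mathcal C$ be the convex set on which every $\theta_i$ lies in $[0,1]$ and their average is at most $\theta$, where $\theta<1/2$ is sufficiently close to $1/2$. Put $r^2=1-\kappa^2$. Clipping each coordinate shows that w.h.p. the vector $(\kappa U_i+rg_i)_i$ is within $(r-c)\sqrt d$ of $\mathcal C$, for some $c>0$. Lemma A.2(b), applied to the translated and rescaled set, gives $w=(\kappa,w_\perp)$ with $\|w\|\le1$ and $(\langle w,X_i\rangle)_i\in\mathcal C$.

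**Part (iii): the metric.** If $\rho\ge2$, take $A=l\,ww^\top/(4a^2)+d^{-2}I$. Different-class values are at least $l$. Same-class values are at most $l(\beta'-1)^2/4+o(1)<u$.

If $\rho<2$ and $\alpha\le2$, scale $w$ so that each of the two intervals has squared length $u/2$. The squared gap is then $2u/(\beta'-1)^2>l-u$. Give the points offsets $(u/2)(1-\theta_i^2)$. By the calculation in Proposition 3.2(ii), same-class values are at most $u$, and different-class values exceed $l$ by a fixed amount.

To realize these offsets, put $k_i=\min\{\theta_i^2,1-\varepsilon\}$ and $\tau=1-d^{-1}\sum_ik_i$. Then $\tau\ge1-\alpha\theta-o(1)$, which is bounded away from zero. By (10), the vector $p_i=\tau(1-k_i)$ has $\tau(p)=\tau$. Take $B$ from Lemma A.4(b), and let $A=ww^\top+uB/(2\tau)$. For small $\varepsilon$ and $\eta$, a slightly reduced multiple of $A$ is fully feasible.

**Part (iii): the classifier.** In both cases $A$ is a fixed positive multiple of $ww^\top$ plus a matrix of norm $O(1/d)$. The SVM input weight $A^{1/2}e$ is therefore a bounded multiple of $w$ plus $o(1)$. It separates the class means by at least $\sqrt{l-u}$, so the multiple is positive and bounded away from zero. Its cosine is thus at least $\kappa-o(1)$.

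Let $\kappa\uparrow\bar\kappa$ along a diagonal sequence. The two ends of (13) are then equal, which forces $b=0$. By (3), the risk tends to $\Phi(-s\bar\kappa)$. ∎

## C Proofs for Section 4

Condition (7) extends to all pairs of points in the support of $(V,P,Y)$, including equal points. Hence the support is compact, $P\le u/2$, and $V-V'\ge\sqrt{l-u}$ when $Y>Y'$. In particular, $\mathbb E[YV]\ge\sqrt{l-u}/2$. By (6), $t^2+r^2$ is bounded away from zero. Moreover $r>0$, since $V$ is bounded and nonzero.

In each class, let $(a_c,\pi_c)$ be a support point whose first coordinate is nearest to the other class. These numbers are walls, and the whole support is behind them. Finally, $J^*<\infty$: since $\alpha<1$, we may take $V=Y\sqrt{l-u}/2$, $P=u/2$, $t=0$ and $r$ large.

### C.1 The lower bound

**Lemma C.1.** *Assume $\alpha\le1-u/2$, and let $A$ be a sequence of feasible matrices with $\mathcal D(A)$ bounded. There are vectors $w$ such that every subsequence has a further subsequence and an admissible tuple, with $\tau\ge u/2$, for which:*

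- *$w_1\to t$ and $\|w_\perp\|\to r$;*
- *the empirical law of $(\langle w,X_i\rangle,Y_i)$ converges to the law of $(V,Y)$;*
- *$\liminf\mathcal D(A)\ge J+\limsup\|A-ww^\top\|$.*

*Proof.* Write $A=B+S$, where $B$ is obtained by capping the eigenvalues of $A$ at $d^{-3/4}$. The tangent to $h$ at $d^{1/4}$ gives
$$\mathcal D(A)\ge\mathcal D(B)+(1-d^{-1/4})\operatorname{tr}S.\tag{14}$$
Put $z_i=S^{1/2}X_i$ and $p_i=\zeta_i^\top B\zeta_i$. We have
$$\sum_{i,j}(\zeta_i^\top B\zeta_j)^2\le n\|Z\|^4\|B\|^2=o(n^2),$$
and the terms of $q_B$ that involve $\mu$ are $O(d^{-1/4})$. Thus $q_A(i,j)=\delta_{ij}+o(1)$ for all but $o(n^2)$ pairs. By Lemma A.1, the configuration is nearly feasible.

Take $e$ from Proposition 3.2(i), and put $w=S^{1/2}e$. Then $ww^\top\preceq S$, so $w$ is bounded and
$$\operatorname{tr}S\ge\|w\|^2+\|A-ww^\top\|-d^{-3/4}.\tag{15}$$
Projection onto $e$ can only decrease same-class values. Raise the offsets of the points behind the walls as in Proposition 3.2(ii), obtaining $p'\ge p$. The configuration $(\langle w,X_i\rangle,p_i')$ is nearly feasible, and all but $o(n)$ of its points are correctly ordered. The empirical laws of $p'$ are tight.

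Pass to a subsequence as after Lemma A.3, along which $\|A-ww^\top\|$ also converges. The limit $(t,r,V,P)$ satisfies (6), and it satisfies (7) by the portmanteau theorem.

For $\varepsilon<u/2$, apply Lemma A.4(a) to the offsets $\max\{p_i',\varepsilon\}$. By (10), every limit point $\tau_\varepsilon$ of the associated minimizers lies in $[1-\alpha,1]$. Since $P\le u/2\le1-\alpha$, the truncation in $F_n$ is inactive in the limit. For one such limit point,
$$\liminf\mathcal D(B)\ge h(\tau_\varepsilon)+\alpha\mathbb E\,h\big(\max\{P,\varepsilon\}/\tau_\varepsilon\big).$$
Let $\varepsilon\to0$ along a sequence with $\tau_\varepsilon\to\tau$, and apply Fatou's lemma. Combining the result with (14) and (15) proves the lemma. ∎

### C.2 The upper bound

**Lemma C.2.** *Assume $\alpha\le1-u/2$. Fix an admissible tuple with $J<\infty$, and a function $\chi(v,y)$ that is convex and Lipschitz in $v$. W.h.p. there are a fully feasible $A^\circ$ and a vector $w^\circ=(t,w_\perp^\circ)$ such that:*

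- *$\|w^\circ_\perp\|\le r+o(1)$ and $\|A^\circ-w^\circ w^{\circ\top}\|=o(1)$;*
- *$\mathcal D(A^\circ)\le J-r^2+\|w_\perp^\circ\|^2+o(1)$;*
- *$\langle w^\circ,X_i-X_j\rangle\ge\sqrt{l-u}$ whenever $Y_i>Y_j$;*
- *$n^{-1}\sum_i\chi(\langle w^\circ,X_i\rangle,Y_i)\le\mathbb E\chi(V,Y)+o(1)$.*

*Proof.* By a diagonal argument, it suffices to obtain errors $O(\varepsilon)$ for each small $\varepsilon>0$. Use the walls of the given tuple. Let $\mathcal C$ be the set of $v\in\mathbb R^n$ for which some $p\in[0,u/2]^n$ has the following properties: every $(v_i,p_i)$ is behind the walls, all same-class constraints hold, and
$$\frac1n\sum_ih(p_i/\tau)\le\mathbb Eh(P/\tau)+\varepsilon,\qquad \frac1n\sum_i\chi(v_i,Y_i)\le\mathbb E\chi(V,Y)+\varepsilon.$$
This set is compact and convex, and it depends only on the labels. The different-class constraints, which are not convex in $(v,p)$, have been omitted.

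Extend $(g_i,U_i,Y_i)$ to independent copies of $(G,U,Y,V,P)$. W.h.p. the vector $(V_i)_i$ lies in $\mathcal C$. By (6), its distance from $(tU_i+(r+\varepsilon)g_i)_i$ is at most
$$(r+\varepsilon\sqrt\alpha+o(1))\sqrt d<(r+\varepsilon)\|g'\|.$$
Lemma A.2(b) therefore gives $w^\circ=(t,w_\perp^\circ)$ with $\|w_\perp^\circ\|\le r+\varepsilon$ whose projections lie in $\mathcal C$.

Take associated offsets $p$, raise them as in Proposition 3.2(ii), and then raise them to at least $\varepsilon$. Call the result $p''$. All constraints now hold within $2\varepsilon$. We have $p_i''\le u/2\le\tau(p'')+o(1)$, and
$$F_n(p'')\le h(\tau)+\alpha\mathbb Eh(P/\tau)+O(\varepsilon).$$
Let $B$ be given by Lemma A.4(b) with $\eta=\varepsilon$. Then $A'=w^\circ w^{\circ\top}+B$ meets every constraint within $O(\varepsilon)$. Adding a rank-one positive matrix cannot decrease the determinant, so $\mathcal D(A')\le\|w^\circ\|^2+\mathcal D(B)$.

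It remains to remove the violations. Since $\alpha<1$, some $w'$ of bounded norm satisfies $\langle w',X_i\rangle=\sqrt l\,Y_i$ for all $i$. The matrix $A''=w'w'^\top+uI/(8d)$ has same-class values at most $u/2$ and different-class values at least $4l$. Its norm and its cost $\mathcal D(A'')$ are bounded. Take $A^\circ=(1-C\varepsilon)A'+C\varepsilon A''$ for a sufficiently large constant $C$. This matrix is fully feasible, and convexity of $\mathcal D$ gives the cost bound. ∎

### C.3 Proof of Theorem 4.1

**Value and rank.** Lemma C.2, applied along a minimizing sequence of tuples, gives $\limsup\mathcal D(\widehat A)\le J^*$. Lemma C.1 then proves (i). It also shows that every tuple obtained as a limit from $\widehat A$ is a minimizer. More generally, every sequence of feasible matrices with $\mathcal D\to J^*$ is within $o(1)$ of rank one. Let $\widehat w$ be the vectors that Lemma C.1 assigns to $\widehat A$.

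**Direction.** Fix any minimizer, and take $A^\circ,w^\circ$ from Lemma C.2. The lower bound on $\mathcal D(A^\circ)$ forces $\|w_\perp^\circ\|\to r$. The matrix $(\widehat A+A^\circ)/2$ is feasible, and its cost tends to $J^*$ by convexity. Hence $\widehat w\widehat w^\top+w^\circ w^{\circ\top}$ is within $o(1)$ of rank one.

Both vectors have norms bounded away from zero and infinity, so they are asymptotically parallel. Both have positive inner product, bounded away from zero, with the difference of the class means, which is a bounded vector. For $\widehat w$, this follows from $\mathbb E[YV]\ge\sqrt{l-u}/2$, since bounded second moments give convergence of first moments. Therefore
$$\widehat w/\|\widehat w\|-w^\circ/\|w^\circ\|\to0.\tag{16}$$
The cosine of $\widehat w$ thus tends to $t/\sqrt{t^2+r^2}$. Since the minimizer was arbitrary, this ratio is the same for all minimizers. This proves (ii).

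For (iii), we need two properties of a limit tuple of $\widehat A$. Write $M=YV$.

**$M$ is independent of $Y$.** For a label $c$ and rational $x$, let $\chi_{c,x}(v,y)=\mathbf 1\{y=c\}[yv-x]_+$. Let $m(c,x)$ be the infimum of $\mathbb E\chi_{c,x}(V/\sqrt{t^2+r^2},Y)$ over all minimizers. Apply Lemma C.2 to a sequence of minimizers approaching this infimum. By (16), the limit tuple of $\widehat A$ attains $m(c,x)$.

Changing the signs of $G,U,Y,V$ maps minimizers to minimizers, so $m(+1,x)=m(-1,x)$. The expectations $\mathbb E[T-x]_+$ over rational $x$ determine the law of an integrable variable $T$. Hence $M$ has the same law in both classes.

**The support of $M$ is an interval.** Suppose that the support of $V$ in one class has a gap $(v_1,v_2)$, with mass on both sides. Within that class, $W=tU+rG$ has support $\mathbb R$. Its supports on the events $\{V\le v_1\}$ and $\{V\ge v_2\}$ are closed sets covering $\mathbb R$, so they share a point. Choose subevents of these two events, of equal positive probability, on which $W$ is within $\eta$ of that point.

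On their union, replace $(V,P)$ by its conditional mean. The conditional expectation of $(V-W)^2$ decreases by at least $(v_2-v_1)^2/4-O(\eta)$, which is positive for small $\eta$. By convexity, the points remain behind the walls, the same-class constraints still hold, and $\mathbb Eh(P/\tau)$ does not increase.

Now raise the offsets as in Proposition 3.2(ii). This restores (7), and it does not increase the cost because $\tau\ge u/2$. Inequality (6) is now strict, so $r$ can be decreased. This contradicts minimality.

**The SVM.** By (ii), $\widehat A^{1/2}=\widehat w\widehat w^\top/\|\widehat w\|+o(1)$. Comparison with the zero score bounds $\omega$ and then $b$ in (5). The input weight is $\gamma\widehat w+o(1)$, where $\gamma=\langle\omega,\widehat w\rangle/\|\widehat w\|$. We have $|\gamma|\le\|\omega\|$, with equality when $\omega$ is parallel to $\widehat w$. Any limit $(\gamma,b)$ therefore minimizes
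$$\mathbb E[1-\gamma M-bY]_++\lambda_c\gamma^2/2.$$
Since $M$ is independent of $Y$, the pair $(\gamma,-b)$ is also a minimizer, and by convexity so is $(\gamma,0)$.

Let $[a,a']$ be the support of $M$. Then $a^2\ge(l-u)/4\ge\lambda_c$. Optimality of $(\gamma,0)$ gives $0<\gamma\le1/a$. If $\gamma a'<1$, stationarity would give $\lambda_c\gamma=\mathbb EM\ge a$, and hence $\gamma a\ge1$, a contradiction. So $1$ lies in the support of $\gamma M$.

For every $x$ we have $\frac12([x-b]_++[x+b]_+)\ge[x]_+$, strictly when $|x|<|b|$. Apply this with $x=1-\gamma M$. If $b\ne0$, then $(\gamma,0)$ would be strictly better than $(\gamma,b)$. Hence $b=0$, and (3) gives the limit $\Phi(-s\kappa^*)$.

**The nearest-centroid classifier.** Let $\bar X_\pm$ be the class means. The input weight is
$$\widehat A(\bar X_+-\bar X_-)=2(\mathbb EM)\widehat w+o(1).$$
The intercept tends to zero, because $\langle\widehat w,\bar X_++\bar X_-\rangle\to2\mathbb EV=0$. The same limit follows. ∎

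### C.4 Proof of Corollary 4.2

For fixed $P$, the optimal $\tau$ in (8) satisfies $\tau=1-\alpha+\alpha\mathbb EP/\tau\ge u/2$. Hence the last two terms of (8) are smallest when $P=u/2$.

For $V=aY+b$, inequality (6) is equivalent to
$$(1-\alpha)(t^2+r^2)\ge t^2+\alpha(a-ts)^2+\alpha b^2.\tag{17}$$
The right side is at least $\alpha a^2/(1+\alpha s^2)$, with equality only when $b=0$ and $t=\alpha sa/(1+\alpha s^2)$.

Put $k=\sqrt{l-u}/2$ and $N=\alpha/((1-\alpha)(1+\alpha s^2))$. Comparison with $V=kY$ and $P=u/2$ shows that every minimizer has $t^2+r^2\le k^2N$.

Divide a minimizer's $t,r,V$ by $k$. By (7), the rescaled $V$ is within $2/\sqrt{\rho-1}$ of $aY+b$ for some $a\ge1$ and $b$. These numbers are bounded, by (6). As $\rho\to\infty$, every limit point therefore satisfies (17), $a\ge1$ and $t^2+r^2\le N$. This forces
$$a=1,\qquad t=\frac{\alpha s}{1+\alpha s^2},\qquad t^2+r^2=N.$$
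Thus $\kappa^*\to s\sqrt{\alpha(1-\alpha)/(1+\alpha s^2)}$, which gives (9). ∎
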